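# A FREQUENCY CRITERION FOR STRONG CONVERGENCE OF CONTRACTION SEMIGROUPS AND OF ITERATIVE METHODS IN UNIFORMLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider an m-accretive operator $A$ with a zero, in a uniformly convex Banach space that need not be smooth. We replace the convergence condition of Pazy, Nevanlinna and Reich by a weaker "harmonic condition", which tests $A$ only on curves $c+a\cos\omega t+b\sin\omega t$. If $A$ has at most countably many "resonances" at one of its zeros, the harmonic condition is necessary and sufficient for the semigroup generated by $-A$ to converge strongly, uniformly on graph-bounded sets. A local form of it then suffices for the strong convergence of every trajectory. Operators satisfying the original condition have no resonances. Examples show that neither countability nor uniform convexity can be omitted. We also treat the implicit scheme and, when the dual is uniformly convex, the explicit scheme.

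## 1. Introduction

Extending a Hilbert space theorem of Pazy [18], Nevanlinna and Reich [16, theorem 1] proved the following. Suppose that $E$ and $E^*$ are uniformly convex and that $A$ is m-accretive and has a zero. Write $J$ for the duality map and $P$ for the nearest point map onto $A^{-1}0$. If, for bounded sequences $[x_n,y_n]\in A$,

$$(y_n,J(x_n-Px_n))\to0\quad\text{implies}\quad |x_n-Px_n|\to0,\tag{1.1}$$

then every trajectory of the semigroup generated by $-A$ converges strongly to a zero. This *convergence condition* requires dissipation at every point off the zero set. It fails even for $w''+w'+w=0$, where no energy is lost at an instant when $w'=0$. Our purpose is to replace it by strictly weaker hypotheses, which are checked one frequency at a time and require no smoothness of $E$.

Section 2 introduces the harmonic condition and the resonances of $A$. We show there that (1.1) implies the former and excludes the latter. The main result, Theorem 1, is proved in Section 3 for uniformly convex $E$, assuming at most countably many resonances at one zero. It contains the theorem just quoted. For semigroups with m-accretive generators it also contains [16, theorem 4], on zero sets with an interior point. Sections 4 and 5 weaken the hypothesis on $A$ in [16, theorems 2 and 3], which concern iterative schemes. Section 6 gives a criterion of resolvent type, with applications to linearized stability and to a wave equation without compactness. Section 7 examines the limits of Theorem 1. We do not claim that the hypothesis on resonances is necessary, and we obtain no rates.

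The theorem of [16] was extended to almost-orbits by H.-K. Xu [21]. Pinto and Pischke [20] supplied rates and relaxed the assumptions on the space. García-Falset [10] treated arbitrary Banach spaces under a condition that makes the zero unique. All these results keep a hypothesis of the type (1.1). Necessary and sufficient conditions stated along the trajectory itself are given in [22]. For recent work on polynomial decay of nonlinear semigroups in Hilbert space see [7, 17].

Our models are two linear results: the countable spectrum theorem of Arendt, Batty, Lyubich and Vũ [1, 14], and Batty's spectral criterion for uniform decay on graph-bounded sets (see [4]). The proof uses the fact that a contraction semigroup acts asymptotically as an affine isometry on the convex hull of a trajectory. This idea is due to Dafermos and Slemrod [9] for precompact trajectories and to Bruck [5] in uniformly convex spaces.

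## 2. The harmonic condition

Until Section 7, $E$ is a real uniformly convex Banach space, $A\subset E\times E$ is m-accretive, and $F=A^{-1}0\neq\emptyset$. We write $J_\lambda=(I+\lambda A)^{-1}$, $d(x)=\operatorname{dist}(x,F)$, and $S$ for the semigroup generated by $-A$ on $\mathrm{cl}(D(A))$. A *trajectory* is a function $w$ on an interval with $w(t+h)=S(h)w(t)$.

Fix $p\in F$, and let $B_\rho$ be the closed ball of radius $\rho$ about $p$. For $C>0$ put

$$D_C=\mathrm{cl}\{x\in B_C:\ |y|\le C\text{ for some }y\in Ax\}.$$

A set is *graph-bounded* if it lies in some $D_C$.

We use the following standard facts [3, 8]. The sets $F$ and $\mathrm{cl}(D(A))$ are closed and convex. A $C^1$ function $w$ is a trajectory if and only if $[w(t),-w'(t)]\in A$ for all $t$. Each $D_C$ is invariant under $J_\lambda$ and $S(t)$, and for $x\in D_C$,

$$|S(t)x-S(s)x|\le C|t-s|,\qquad |S(t)x-J_{t/m}^mx|\le 2Ct/\sqrt m.\tag{2.1}$$

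The distance from a trajectory $w$ to each zero is nonincreasing, so

$$d(w(t))\le d(w(s)),\qquad |w(t)-w(s)|\le2d(w(s))\qquad(t\ge s).\tag{2.2}$$

Thus $w$ converges to a zero exactly when $d(w(t))\to0$.

Since $d$ is convex, it has the directional derivative

$$d'(x;y)=\inf_{h>0}\frac{d(x+hy)-d(x)}h .$$

This is nonnegative for $[x,y]\in A$, because $x=J_h(x+hy)$. If $E$ is smooth, $d(x)d'(x;y)=(y,J(x-Px))$. We therefore say that $A$ satisfies the *convergence condition* if $d'(x_n;y_n)\to0$ implies $d(x_n)\to0$ for bounded sequences $[x_n,y_n]\in A$. In smooth spaces this is equivalent to (1.1).

Give the complexification $E_{\mathbb C}$ the norm $\|\zeta\|=\max_\theta|\operatorname{Re}(e^{i\theta}\zeta)|$. A *harmonic curve* of frequency $\omega>0$, with center $c\in E$ and amplitude $\zeta\in E_{\mathbb C}$, is the function

$$z(t)=c+\operatorname{Re}(e^{i\omega t}\zeta).$$

The harmonic curves of frequency $0$ are the constants. Note that $\|\zeta\|\le\max_t|z(t)-p|$. The *defect* of $z$ is

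$$e(z)=\sup_t\ \inf_{[x,y]\in A}\big(|x-z(t)|+|y+z'(t)|\big).$$

Let $H(\omega,\rho)$ be the following statement: *if $z_n$ are harmonic curves of frequency $\omega$ in $B_\rho$ and $e(z_n)\to0$, then $\max_t d(z_n(t))\to0$.* We say that $A$ satisfies the *harmonic condition* if $H(\omega,\rho)$ holds for all $\omega\ge0$ and $\rho>0$. It satisfies the *harmonic condition at $p$* if for each $\omega\ge0$ there is some $\rho>0$ for which $H(\omega,\rho)$ holds.

A number $\omega>0$ is a *resonance* of $A$ at $p$ if for all $\varepsilon,\rho>0$ there are harmonic curves $z_n$ of frequency $\omega$ in $B_\rho$ with two properties. First, their amplitudes $\zeta_n$ have no convergent subsequence. Second, for all $n$ and $t$ some $[x,y]\in A$ satisfies

$$|x-z_n(t)|\le\frac1n,\qquad d'(x;y)\le\frac1n,\qquad |y+z_n'(t)|\le\varepsilon\|\zeta_n\|.\tag{2.3}$$

Resonances play the role of an essential spectrum for the undamped part of $A$ near $p$.

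**LEMMA 1.** *For each $\omega>0$ there is $M_\omega$ such that every harmonic curve of frequency $\omega$ satisfies $\|\zeta\|\le M_\omega\big(e(z)+\max_td(z(t))\big)$.*

PROOF. Put $\tau=1/(2\omega)$ and $k=\max(1,\tau)$, and choose $t$ with $|z'(t)|=\omega\|\zeta\|$. Taylor's formula gives $|z(t)-\tau z'(t)-z(t-\tau)|\le\|\zeta\|/8$. Given $\delta>e(z)+\max_s d(z(s))$, choose $[x,y]\in A$ and $q\in F$ with

$$|x-z(t)|+|y+z'(t)|+|q-z(t-\tau)|<\delta .$$

By accretivity $|x-q|\le|x+\tau y-q|$. Hence

$$\tfrac12\|\zeta\|-k\delta\le\tau|y|\le2|x+\tau y-q|\le\tfrac14\|\zeta\|+2k\delta,$$

and we may take $M_\omega=12k$. □

We shall pass to limits in an ultrapower $\tilde E$ of $E$. Its elements are the classes $\langle x_\iota\rangle$ of bounded families, with norm $\lim|x_\iota|$. Limits in $\iota$ and the words "almost all" refer to the ultrafilter. The space $\tilde E$ is uniformly convex and contains $E$.

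Bounded families in $A$ define an m-accretive operator $\tilde A$, whose resolvent is $\langle x_\iota\rangle\mapsto\langle J_\lambda x_\iota\rangle$. By (2.1), its semigroup satisfies

$$\tilde S(t)\langle x_\iota\rangle=\langle S(t)x_\iota\rangle\quad\text{if all }x_\iota\in D_C.\tag{2.4}$$

The function $\tilde d\langle x_\iota\rangle=\lim d(x_\iota)$ is the distance to the set of classes of families in $F$. These classes are zeros of $\tilde A$, so (2.2) holds for $\tilde S$ and $\tilde d$.

**LEMMA 2.** (a) *Let $w:\mathbb R\to\tilde E$ be a $C^1$ trajectory on which $\tilde d$ is constant. If $[x_\iota,y_\iota]\in A$ represents $[w(t),-w'(t)]$, then $\lim d'(x_\iota;y_\iota)=0$.*

(b) *If the harmonic condition fails, then some ultrapower contains a harmonic trajectory on which $\tilde d$ is a positive constant.*

PROOF. (a) For every $h>0$,

$$0\le\lim d'(x_\iota;y_\iota)\le h^{-1}\big\{\tilde d(w(t)-hw'(t))-\tilde d(w(t-h))\big\}.$$

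The right side tends to $0$ with $h$.

(b) After passing to a subsequence and translating in time, we have bounded harmonic curves $z_n$ of one frequency with $e(z_n)\to0$ and $\inf d(z_n(0))>0$. For a free ultrafilter on $\mathbb N$, the curve $z=\langle z_n\rangle$ satisfies $[z,-z']\in\tilde A$. The function $\tilde d(z(t))$ is periodic and nonincreasing, hence constant. □

**PROPOSITION 1.** (i) *If $A$ satisfies the convergence condition, it satisfies the harmonic condition and has no resonances at $p$.*

(ii) *If $p\in\operatorname{int}F$, then $A$ satisfies the harmonic condition at $p$ and has no resonances at $p$.*

(iii) *If $J_1$ is compact, then $A$ has no resonances at $p$.*

PROOF. The two parts of Lemma 2 together show that failure of the harmonic condition contradicts the convergence condition. In case (ii), $d$ vanishes on a ball $B_\rho$, so $H(\omega,\rho)$ holds for all $\omega$.

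In both (i) and (ii), curves in a small ball satisfying (2.3) have $\max_td(z_n(t))\to0$. Lemma 1 gives $\|\zeta_n\|\le M_\omega\varepsilon\|\zeta_n\|+o(1)$. For $\varepsilon<1/M_\omega$ this forces $\zeta_n\to0$, so $\omega$ is not a resonance.

In case (iii), the points $x=J_1(x+y)$ in (2.3) lie in a compact set. Hence $\{\zeta_n\}$ has a convergent subsequence. □

The converse of (i) is false. In the Euclidean plane, $A(u,v)=(-v,u+v)$ satisfies the harmonic condition and has no resonances, but $(Ax,x)=0$ when $v=0$.

## 3. The continuous case

**THEOREM 1.** *Let $E$ be uniformly convex and $A$ m-accretive. Let $p$ be a zero of $A$ at which $A$ has at most countably many resonances.*

(a) *If $A$ satisfies the harmonic condition at $p$, then $S(t)x$ converges strongly to a zero of $A$ for every $x\in\mathrm{cl}(D(A))$.*

(b) *The trajectories converge strongly to zeros of $A$, uniformly for initial values in each graph-bounded set, if and only if $A$ satisfies the harmonic condition. The "only if" part needs no assumption on resonances.*

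By translation we assume that $p=0$. We first build a limit trajectory from a given sequence $x_n\in D_C$.

Let $V$ be an idempotent ultrafilter on $\mathbb N=\{1,2,\dots\}$. Such ultrafilters exist by the Ellis–Numakura lemma [11]. They are free, and

$$\lim_{j\to V}\lim_{k\to V}\psi(j+k)=\lim_{k\to V}\psi(k)\tag{3.1}$$

for every bounded real sequence $\psi$. Form $\tilde E$ with indices $\iota=(k,n)$ and the ultrafilter whose limit is $\lim_{k\to V}\lim_{n\to V}$. Define

$$u(t)=\big\langle S((k+t)^+)x_n\big\rangle,\qquad t\in\mathbb R.\tag{3.2}$$

By (2.1) and (2.4), $u$ is a Lipschitz trajectory of $\tilde S$ with $|u(t)|\le C$.

**LEMMA 3.** *If $\phi\ge0$ and $\int\phi\le1$, then $\phi*u$ is a trajectory on which $\tilde d$ is constant. For every complex $\phi\in L^1(\mathbb R)$, the norm $\|(\phi*u)(t)\|$ is independent of $t$.*

PROOF. Let $w$ be a finite real linear combination of translates of $u$, and let $\Phi(t)$ be $|w(t)|$ or $\tilde d(w(t))$. Then $\Phi(t)=\lim_{k\to V}\psi(k+t)$ for a bounded function $\psi$. By (3.1), $\lim_{j\to V}\Phi(t+j)=\Phi(t)$. So if $\Phi$ is nonincreasing, it is constant.

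Let $W$ be the convex hull of $0$ and the translates of $u$. Suppose that $w_1,w_2\in W$ are trajectories. Then $|w_1-w_2|$ is nonincreasing, hence equal to a constant $r$. Put $w=(1-\lambda)w_1+\lambda w_2$, with $0<\lambda<1$. The point $\tilde S(h)w(t)$ is within $\lambda r$ of $w_1(t+h)$ and within $(1-\lambda)r$ of $w_2(t+h)$. By strict convexity it equals $w(t+h)$.

It follows that every element of $W$ is a trajectory. Therefore $\tilde d(w)$ and $|w_1-w_2|$ are constant for all $w,w_1,w_2\in W$. These properties pass to uniform limits. Since $u$ is bounded and Lipschitz, the uniform closure of $W$ contains $\phi*u$ whenever $\phi\ge0$ and $\int\phi\le1$.

For real $\phi$, the last assertion follows by scaling and splitting $\phi$ into positive and negative parts. For complex $\phi$, apply the real case to each $\operatorname{Re}(e^{i\theta}\phi)$. □

**LEMMA 4.** *Under the hypotheses of Theorem* 1(a), *$u$ is constant.*

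PROOF. Let $K(t)=(1-\cos t)/(\pi t^2)$ be the Fejér kernel. For $\eta>0$ and $\xi\in\mathbb R$ put

$$K_{\eta,\xi}(t)=\eta K(\eta t)e^{i\xi t},\qquad f_{\eta,\xi}=K_{\eta,\xi}*u,\qquad m_\eta=f_{\eta,0}.$$

These functions are $C^1$. By Lemma 3, $N(\eta,\xi)=\|f_{\eta,\xi}(t)\|\le C$ does not depend on $t$.

The Fourier transform of $K_{\eta,\xi}$ is $(1-|\cdot-\xi|/\eta)^+$. Comparing these piecewise linear functions, we find that for every integer $M\ge1$,

$$K_{\eta,\xi}=\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)K_{\eta/M,\ \xi+j\eta/M}.\tag{3.3}$$

The coefficients add up to $M$.

Bernstein's inequality states that $\sup\|g'\|\le\eta\sup\|g\|$ for a bounded $g$ whose Fourier transform is supported in $[-\eta,\eta]$. It extends to vector-valued $g$ by applying functionals. Taking $g=e^{-i\xi t}f_{\eta,\xi}$ gives

$$\|f_{\eta,\xi}'(t)-i\xi f_{\eta,\xi}(t)\|\le\eta N(\eta,\xi).\tag{3.4}$$

In particular $|m_\eta'|\le C\eta$.

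*Step 1. We have $\sup_t|m_\eta'(t)|\le\eta\gamma(\eta)$, where $\gamma(\eta)\to0$ as $\eta\to0$.*

Choose $\sigma\in(0,1]$ such that $H(0,2\sigma C)$ holds. By Lemma 3, $[\sigma m_\eta(0),-\sigma m_\eta'(0)]\in\tilde A$. Hence there is $[x,y]\in A$ with

$$|x|\le2\sigma C,\qquad |y|\le2C\eta,\qquad d(x)\ge\tilde d(\sigma m_\eta(0))-\eta .$$

The constant curve $x$ has defect at most $|y|$. Therefore $\gamma(\eta):=2\tilde d(\sigma m_\eta(0))/\sigma$ tends to $0$. Since $\tilde d$ is constant on $\sigma m_\eta$, (2.2) gives $|m_\eta(t)-m_\eta(0)|\le\gamma(\eta)$ for all real $t$. Now apply Bernstein's inequality to $m_\eta-m_\eta(0)$.

*Step 2. Construction of harmonic curves.*

Fix $\eta,\omega>0$, real $\xi$ and $s$, and $\sigma\in(0,\frac12]$. Write $f=f_{\eta,\xi}$, $N=N(\eta,\xi)$ and

$$r=\eta\gamma(\eta)+(\eta+|\omega-\xi|)N.\tag{3.5}$$

Choose representatives $\sigma m_\eta(s)=\langle c_\iota\rangle$ and $\sigma f(s)=\langle\zeta_\iota\rangle$, and put $z_\iota(t)=c_\iota+\operatorname{Re}(e^{i\omega t}\zeta_\iota)$. Then $\lim\|\zeta_\iota\|=\sigma N$, and almost all $z_\iota$ lie in $B_{3\sigma C}$. We claim that, given $\delta>0$, almost all $\iota$ have the following property: for every $t$ there is $[x,y]\in A$ with

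$$|x-z_\iota(t)|\le\delta,\qquad d'(x;y)\le\delta,\qquad|y+z_\iota'(t)|\le\sigma r+\delta.\tag{3.6}$$

Indeed, $w_\theta=\sigma m_\eta+\sigma\operatorname{Re}(e^{i\theta}f)$ is the convolution of $u$ with

$$\sigma\eta K(\eta t)\big(1+\cos(\xi t+\theta)\big).$$

This kernel is nonnegative and has integral at most $1$. By Lemmas 3 and 2(a), $[w_\theta(s),-w_\theta'(s)]$ is represented by a family in $A$ along which $d'$ tends to $0$. The curve $z=\langle z_\iota\rangle$ satisfies $z(t)=w_{\omega t}(s)$. By Step 1 and (3.4),

$$|z'(t)-w_{\omega t}'(s)|\le\sigma|m_\eta'(s)|+\sigma\|f'(s)-i\omega f(s)\|\le\sigma r .$$

So for each fixed $t$, (3.6) holds for almost all $\iota$ with $\delta/2$ in place of $\delta$. The functions $z_\iota,z_\iota'$ are equicontinuous and have a common period. Using a sufficiently fine finite set of times proves the claim.

*Step 3. For every $\omega>0$, $N(\eta,\xi)\to0$ as $\eta\to0$ and $\xi\to\omega$.*

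Choose $\sigma\le\frac12$ such that $H(\omega,3\sigma C)$ holds. Let $\eta_n\to0$ and $\xi_n\to\omega$. The corresponding numbers (3.5) tend to $0$. Step 2 yields curves $z_n$ of frequency $\omega$ in $B_{3\sigma C}$ with $e(z_n)\to0$ and $\|\zeta_n\|\ge\sigma N(\eta_n,\xi_n)-1/n$. By $H(\omega,3\sigma C)$ and Lemma 1, $\zeta_n\to0$.

*Step 4. If $0<\eta<\xi$ and $N(\eta,\xi)>0$, the range of $f=f_{\eta,\xi}$ is not totally bounded.*

By Lemma 3, $\|f(t+a)-f(t+b)\|=\|f(a)-f(b)\|$ for all $t,a,b$. If the range were totally bounded, the translates of $f$ would be totally bounded in the uniform norm. Thus $f$ would be almost periodic.

An almost periodic function is a uniform limit of trigonometric polynomials, and it vanishes if all its Fourier–Bohr coefficients do [2, section 4.5]. By the first of these facts, the coefficient of $f$ at $\omega$ is $\lim_{\beta\to0}(K_{\beta,\omega}*f)(0)$. For $\omega\le0$ it is zero, since $K_{\beta,\omega}*K_{\eta,\xi}=0$ when $\beta<\xi-\eta$. For $\omega>0$ it is zero by Step 3, since

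$$\|(K_{\beta,\omega}*f)(0)\|=\|(K_{\eta,\xi}*f_{\beta,\omega})(0)\|\le N(\beta,\omega).$$

Hence $f=0$, a contradiction.

*Step 5. Selection of a frequency.*

Suppose from now on that $u$ is not constant. We claim that $N(\eta,\xi)>0$ for some $0<\eta<\xi$. Otherwise, by continuity in $\xi$ and complex conjugation, $f_{\eta,\xi}=0$ whenever $|\xi|\ge\eta$. Then (3.3) gives $m_\eta=m_{\eta/M}$, so $|m_\eta'|\le C\eta/M$ for all $M$. Thus each $m_\eta$ is constant, and so is $u=\lim_{\eta\to\infty}m_\eta$. This proves the claim.

Given $\kappa>0$, call an interval $[\xi-\eta,\xi+\eta]\subset(0,\infty)$ *heavy* if $N(\eta,\xi)>\kappa\eta$. Fix $\kappa$ so small that a heavy interval exists.

For any $\omega^*>0$, each heavy interval contains arbitrarily short heavy intervals that omit $\omega^*$. To see this, consider the subintervals corresponding to the terms of (3.3). At most three of them contain $\omega^*$, and by Step 3 their values of $N$ tend to $0$ as $M\to\infty$. If none of the others were heavy for arbitrarily large $M$, then (3.3) would give $N(\eta,\xi)\le\kappa\eta+o(1)$. This is impossible for a heavy interval.

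Let $\omega_1,\omega_2,\dots$ be positive numbers which include all the resonances at $0$. Choose nested heavy intervals $I_l=[\xi_l-\eta_l,\xi_l+\eta_l]$ with $\eta_l\to0$ and $\omega_l\notin I_l$. Their common point $\omega>0$ is not a resonance.

*Step 6. The frequency $\omega$ is a resonance.*

Let $\varepsilon,\rho>0$. Choose $\sigma\le\frac12$ with $3\sigma C\le\rho$, and $l$ with $\gamma(\eta_l)/\kappa+2\eta_l<\varepsilon/2$. Use Step 2 with $\eta=\eta_l$ and $\xi=\xi_l$. Since $I_l$ is heavy and contains $\omega$, we have $r\le\varepsilon N/2$. By Step 4 there is $\beta>0$ such that finitely many closed balls of radius $\beta$ cannot cover $\sigma f(\mathbb R)$.

Suppose that $z_1,\dots,z_{n-1}$ have been chosen, with amplitudes $\zeta_j\in E_{\mathbb C}$. Pick $s$ with $\|\sigma f(s)-\zeta_j\|>\beta$ for all $j<n$, and take $\delta=\min(1/n,\varepsilon\sigma N/4)$. For almost all $\iota$, the curve $z_\iota$ lies in $B_\rho$, satisfies (3.6), and has

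$$\|\zeta_\iota\|\ge\tfrac34\sigma N,\qquad\|\zeta_\iota-\zeta_j\|>\beta\quad(j<n).$$

Let $z_n$ be one such curve. Since $\sigma r+\delta\le\frac34\varepsilon\sigma N\le\varepsilon\|\zeta_n\|$, it satisfies (2.3). The amplitudes so obtained are $\beta$-separated. Hence $\omega$ is a resonance, contrary to Step 5. □

PROOF OF THEOREM 1. Under the hypotheses of (a), we first show that

$$H(0,2\rho)\quad\text{implies}\quad\lim_{t\to\infty}\ \sup_{x\in D_C\cap B_\rho}d(S(t)x)=0\ \text{ for every }C.\tag{3.7}$$

If not, (2.2) gives $\varepsilon>0$ and $x_n\in D_C\cap B_\rho$ with $d(S(t)x_n)\ge\varepsilon$ for $0\le t\le n$. The trajectory (3.2) then satisfies $|u|\le\rho$ and $\tilde d(u)\ge\varepsilon$. By Lemma 4 it is constant, so $[u(0),0]\in\tilde A$. This contradicts $H(0,2\rho)$.

(b) If the harmonic condition holds, (3.7) with $\rho=C$ and (2.2) give uniform convergence on $D_C$. Conversely, suppose that it fails, and let $z$ be the trajectory of Lemma 2(b). The point $z(0)\in D(\tilde A)$ is represented by a family in some $D_C$. By (2.4),

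$$0<\tilde d(z(0))=\tilde d(z(t))\le\sup_{x\in D_C}d(S(t)x)\qquad(t\ge0).$$

So uniform convergence on $D_C$ fails.

(a) Choose $\rho$ such that $H(0,2\rho)$ holds. Each $x\in\mathrm{cl}(D(A))\cap B_\rho$ is the limit of $J_\lambda x\in D(A)\cap B_\rho$ as $\lambda\to0$. So by (3.7), every trajectory starting in $B_\rho$ converges.

Now let $v(t)=S(t)x$ be arbitrary. We may assume that $R=\lim|v(t)|>0$. Choose $\sigma\in(0,1)$ with $\sigma|x|\le\rho$, and put $v_s(t)=S(t)(\sigma v(s))$. Then

$$|v_s(t)|\le\sigma|v(s)|,\qquad|v(s+t)-v_s(t)|\le(1-\sigma)|v(s)|,\qquad|v(s+t)|\ge R.$$

Since $|v(s)|\to R$, uniform convexity gives $\sup_t|v_s(t)-\sigma v(s+t)|\to0$ as $s\to\infty$ (cf. [5]). Each $v_s$ converges, so $v$ is Cauchy at infinity. Its limit is fixed by $S$ and is therefore a zero of $A$. □

## 4. The implicit scheme

Let $\lambda_n>0$, let $g_n\in E$ be errors, and consider

$$x_n+\lambda_nAx_n\ni x_{n-1}+g_n,\qquad n\ge1.\tag{4.1}$$

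**THEOREM 2.** *Let $E$ be uniformly convex. Suppose that the m-accretive operator $A$ satisfies the harmonic condition and has at most countably many resonances at some zero $p$. If $\sum\lambda_n=\infty$ and $\sum|g_n|<\infty$, then every solution of* (4.1) *converges strongly to a zero of $A$.*

PROOF. For $n\ge k$, $x_n$ is within $\sum_{i>k}|g_i|$ of the error-free sequence started at $x_k$. As in [16], we may therefore take $g_n=0$.

Put $y_n=(x_{n-1}-x_n)/\lambda_n\in Ax_n$. The sequences $|y_n|$ and $|x_n-q|$, $q\in F$, are nonincreasing. So all $x_n$, $n\ge1$, lie in one set $D_C$, and it suffices to prove that $\liminf d(x_n)=0$.

By accretivity $|x_n-p|\le|\frac12(x_n+x_{n-1})-p|$. Uniform convexity then gives $x_n-x_{n-1}\to0$. If $\lambda_n\not\to0$, a subsequence of $\{y_n\}$ tends to $0$, and $H(0,C)$ finishes the proof.

Suppose that $\lambda_n\to0$. Kobayashi's estimate [12] states that

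$$|x_n-S(\tau)x_k|\le|y_k|\Big(\tau\max_{k<i\le n}\lambda_i\Big)^{1/2},\qquad\tau=\sum_{i=k+1}^n\lambda_i .$$

Given $\varepsilon>0$, Theorem 1(b) provides $T>0$ with $d(S(t)x)\le\varepsilon$ for all $t\ge T$ and $x\in D_C$. For large $k$ choose $n$ with $T\le\tau\le T+1$. Letting $k\to\infty$, we obtain $\liminf d(x_n)\le\varepsilon$. □

## 5. The explicit scheme

Assume here that $E^*$ is also uniformly convex. By [16, (5.2)], there is a continuous nondecreasing function $b$, with $b(0)=0$ and $b(ct)\le cb(t)$ for $c\ge1$, such that

$$0\le|x+y|^2-|x|^2-2(y,Jx)\le\max(|x|,1)\,|y|\,b(|y|).$$

Insert these bounds in $2(h,J(x+y))\le|x+y+h|^2-|x+y|^2$ and take the supremum over $|h|=|y|$. The result is

$$|J(x+y)-Jx|\le2\max(|x|,1)\,b(|y|).\tag{5.1}$$

**THEOREM 3.** *Let $E$ and $E^*$ be uniformly convex, and let $A$ satisfy the hypotheses of Theorem* 1(a). *Suppose that $x_{n+1}=x_n-\lambda_ny_n$, where $y_n\in Ax_n$ is bounded, $\lambda_n>0$, $\sum\lambda_n=\infty$ and $\sum\lambda_nb(\lambda_n)<\infty$. Then $\{x_n\}$ converges strongly to a zero of $A$.*

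PROOF. We use the almost-orbit method (cf. [15]). Let $|y_n|\le M$, with $M\ge1$. Put $t_n=\sum_{i<n}\lambda_i$, and let $v$ be the piecewise linear function with $v(t_n)=x_n$.

Fix $k$, and put $w(t)=S(t-t_k)x_k$ and $g=v-w$ for $t\ge t_k$. Since $E$ is reflexive, $-w'\in Aw$ and $|w'|\le M$ almost everywhere. On $(t_n,t_{n+1})$, accretivity gives $(g',J(x_n-w))\le0$, while $|x_n-v|\le M\lambda_n$. By (5.1),

$$\frac d{dt}|g|^2\le2\big(g',Jg-J(x_n-w)\big)\le8M^2\max(|g|,1)\,b(\lambda_n).$$

Let $\varepsilon_k=8M^2\sum_{n\ge k}\lambda_nb(\lambda_n)$. Since $g(t_k)=0$, once $\varepsilon_k<1$ we obtain

$$|x_n-S(t_n-t_k)x_k|^2\le\varepsilon_k\qquad(n\ge k).$$

Each $S(t)x_k$ converges to a point of $F$, and $\varepsilon_k\to0$. So $\{x_n\}$ is Cauchy and its limit lies in $F$. □

## 6. A sufficient condition of resolvent type

One estimate at each frequency verifies both hypotheses of Theorem 1. No uniformity in the frequency is needed.

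**THEOREM 4.** *Let $E$ be uniformly convex, $A$ m-accretive and $0\in Ap$. Suppose that for each $\omega\ge0$ there are $\kappa,\rho>0$ such that*

$$e(z)\ge\kappa\max_t|z(t)-p|\tag{6.1}$$

*for all harmonic curves of frequency $\omega$ in $B_\rho$. Then $A$ satisfies the harmonic condition and has no resonances at $p$. Moreover, $S(t)x\to p$ for all $x\in\mathrm{cl}(D(A))$, uniformly on graph-bounded sets.*

PROOF. Take $p=0$. By (6.1) with $\omega=0$, the origin is isolated in the convex set $F$. Hence $F=\{0\}$.

Curves in $B_\rho$ satisfying (2.3) have $\kappa\|\zeta_n\|\le1/n+\varepsilon\|\zeta_n\|$. Taking $\varepsilon<\kappa$ shows that there are no resonances.

If the harmonic condition failed, Lemma 2(b) would give a harmonic trajectory $z=\langle z_n\rangle$ of constant positive norm. By strict convexity, as in Lemma 3, $\sigma z$ is a trajectory for $0<\sigma<1$. By equicontinuity, $e(\sigma z_n)$ tends to $0$ along the ultrafilter. For small $\sigma$ this contradicts (6.1). Theorem 1 now applies. □

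Suppose that the graph of $A$ is a cone and $F=\{0\}$. Then $e(\sigma z)=\sigma e(z)$ for $\sigma>0$, so the harmonic condition implies (6.1). For such operators, *the harmonic condition alone is necessary and sufficient for uniform convergence on graph-bounded sets*. For linear $A$ this is Batty's criterion [4], in the case of contraction semigroups on uniformly convex spaces.

The next result is a principle of linearized stability that does not assume exponential stability of the linearization.

**COROLLARY.** *Let $E$ be uniformly convex, $A$ m-accretive and $0\in Ap$. Let $L$ be a linear operator whose complexification has no approximate eigenvalue on $i\mathbb R$. Suppose that $x-p\in D(L)$ for $[x,y]\in A$ near $[p,0]$, and that*

$$|y-L(x-p)|=o(|x-p|+|y|)\quad\text{as }[x,y]\to[p,0]\text{ in }A.$$

*Then the conclusions of Theorem* 4 *hold.*

PROOF. Take $p=0$, fix $\omega$, and let $e_L$ be the defect with respect to $L$. Put $m=\max_t|z(t)|$.

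For $\omega>0$, take half sums and half differences of the values of $[z,-z']$ at quarter periods. They show that $[c,0]$ and the real and imaginary parts of $[\zeta,-i\omega\zeta]$ are at distance at most $e_L(z)$ from the graph of $L$. Since $L$ and $L+i\omega$ are bounded below, $e_L(z)\ge\kappa_\omega m$ for some $\kappa_\omega>0$. For $\omega=0$ the same bound follows because $L$ is bounded below.

If $e(z)<m$, the hypothesis gives $e_L(z)\le e(z)+o(m)$ as $m\to0$. Hence (6.1) holds for small $m$. □

As an illustration, consider the Klein–Gordon equation with one-sided damping

$$u_{tt}-\Delta u+u+\chi\,(u_t)^+=0\quad\text{on }\mathbb R^\nu.$$

Here $\chi$ is the indicator of a measurable set that occupies at least a fixed positive proportion of every cube of some fixed size. (For linear damping on unbounded domains see [6].) On the Hilbert space $E=H^1\times L^2$ put

$$L(u,v)=(-v,u-\Delta u),\qquad A(u,v)=L(u,v)+(0,\chi v^+),$$

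with domain $H^2\times H^1$. Then $A$ is m-accretive, its graph is a cone, and $F=\{0\}$. Its resolvent is not compact. The convergence condition fails because $(Ax,x)=\|\chi v^+\|_2^2$.

Let $z_n=(u_n,v_n)$ be bounded harmonic curves of frequency $\omega$ with $e(z_n)\to0$. All limits below are uniform in $t$. We have $-(z_n',z_n)=\|\chi v_n^+\|_2^2+o(1)$. Averaging in $t$ and using equicontinuity, we get $\chi v_n^+\to0$ in $L^2$.

Hence $z_n'+Lz_n\to0$ in $L^2\times H^{-1}$. Since $L$ extends to an isomorphism of $E$ onto that space, averaging shows that the centers tend to $0$. This settles the case $\omega=0$.

For $\omega>0$ we have $v_n(t+\pi/\omega)=-v_n(t)+o(1)$, so $\chi v_n\to0$. Since $u_n'-v_n\to0$ in $L^2$ and the curves are harmonic,

$$\chi u_n\to0\ \text{ in }L^2,\qquad(1-\Delta-\omega^2)u_n\to0\ \text{ in }H^{-1}.$$

By the second relation, the part of $u_n$ with spatial frequencies $|\xi|>2\omega$ tends to $0$ in $H^1$. The Logvinenko–Sereda theorem [13] gives $\|g\|_2\le C\|\chi g\|_2$ whenever $\hat g$ is supported in $|\xi|\le2\omega$. So the remaining part also tends to $0$, and $z_n\to0$.

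Thus the harmonic condition holds. Every finite-energy solution tends to $0$, uniformly for data bounded in $H^2\times H^1$.

## 7. Counterexamples and other spaces

*Countability cannot be replaced by inclusion in any uncountable compact set.* Let $\Sigma\subset(0,\infty)$ be compact and uncountable, and let $\mu$ be a nonatomic probability measure on $\Sigma$. Regard the complex space $E=L^2(\mu)$ as a real Hilbert space. Let $P_Q$ be the projection onto $Q=\{x:|x(\xi)|\le1\text{ a.e.}\}$, and put

$$G=I-P_Q,\qquad Ax=-i\xi x+Gx .$$

Then $A$ is Lipschitz and m-accretive, $(Ax,x)\ge|Gx|^2$, and $F=\{0\}$. The trajectory $t\mapsto e^{i\xi t}$ has norm $1$, so it does not converge. We show that $A$ nevertheless satisfies the harmonic condition and has all its resonances in $\Sigma$.

Write a harmonic curve as $z=c+e^{i\omega t}a+e^{-i\omega t}b$, with $a=b=0$ if $\omega=0$. Then $\|\zeta\|\le|a|+|b|$, and

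$$\max\{|\xi c|,\ |(\omega-\xi)a|,\ |(\omega+\xi)b|\}\le\max_t|z'-i\xi z|.\tag{7.1}$$

If $z_n$ are bounded and $e(z_n)\to0$, then $z_n'+Az_n\to0$ uniformly. Multiplying by $z_n$ and averaging shows, by equicontinuity, that $Gz_n\to0$ uniformly. By (7.1), $c_n$, $b_n$ and $(\omega-\xi)a_n$ tend to $0$. Hence also $\operatorname{dist}(a_n,Q)\to0$. It follows that $\limsup|a_n|^2\le\mu\{|\xi-\omega|<\delta\}$ for every $\delta>0$, so $a_n\to0$. This proves the harmonic condition.

Since $|Gx|^2\le|x|\,d'(x;Ax)$, curves satisfying (2.3) have $\max_t|z_n'-i\xi z_n|\le\varepsilon\|\zeta_n\|+o(1)$. If $\omega\notin\Sigma$ and $\varepsilon$ is small, (7.1) forces $\zeta_n\to0$. So $\omega$ is not a resonance.

*Uniform convexity cannot be omitted, even in dimension three.* Give $\mathbb R^3$ the norm $\max\{(x_1^2+x_2^2)^{1/2},|x_3|\}$, and let

$$Ax=(x_2,\,-x_1,\,x_3-|x_1|).$$

The map $I+\lambda A$ is onto. It does not decrease distances, as one checks according to which term attains the maximum. So $A$ is m-accretive, and $F=\{0\}$.

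Along a solution, $(x_1,x_2)$ rotates and $x_3'+x_3=|x_1|$. If the solution is harmonic, $|x_1|$ is smooth, and this forces $x=0$. By compactness, $A$ satisfies the harmonic condition and has no resonances. Yet no trajectory with $(x_1,x_2)\ne0$ converges.

In general spaces a condition of the type (1.1) still suffices, by an elementary Lyapunov argument in the spirit of [19].

**PROPOSITION 2.** *Let $A$ be m-accretive in an arbitrary Banach space, with $F\ne\emptyset$. Suppose that $d(x_n)\to0$ whenever $[x_n,y_n]\in A$ is bounded, $h_n\to0^+$, and $(d(x_n+h_ny_n)-d(x_n))/h_n\to0$. Then every trajectory converges strongly to a zero, uniformly on graph-bounded sets.*

PROOF. The difference quotients are nonnegative. So, given $\varepsilon$ and $C$, there is $\delta>0$ such that $d(x+hy)\ge d(x)+\delta h$ whenever $0<h\le\delta$, $[x,y]\in A$, $x\in B_C$, $|y|\le C$ and $d(x)\ge\varepsilon$.

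Applying this to successive resolvents gives $d(J_h^mx)\le\max(\varepsilon,C-\delta mh)$ for $x\in D_C$. Therefore $d(S(t)x)\le\varepsilon$ for $t\ge C/\delta$. The conclusion follows from (2.2) and the density of $D(A)$ in its closure. □

If $F$ is convex, the convergence condition of Section 2 implies the hypothesis of Proposition 2. In contrast with [16, section 7], neither nearest points nor differentiability of the semigroup is required.

## References

1. W. Arendt and C. J. K. Batty, *Tauberian theorems and stability of one-parameter semigroups*, Trans. Amer. Math. Soc. **306** (1988), 837–852.
2. W. Arendt, C. J. K. Batty, M. Hieber and F. Neubrander, *Vector-valued Laplace Transforms and Cauchy Problems*, Birkhäuser, Basel, 2001.
3. V. Barbu, *Nonlinear Semigroups and Differential Equations in Banach Spaces*, Noordhoff, Leyden, 1976.
4. C. J. K. Batty and T. Duyckaerts, *Non-uniform stability for bounded semi-groups on Banach spaces*, J. Evol. Equ. **8** (2008), 765–780.
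5. R. E. Bruck, *A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces*, Israel J. Math. **32** (1979), 107–116.
6. N. Burq and R. Joly, *Exponential decay for the damped wave equation in unbounded domains*, arXiv:1408.6054.
7. M. M. Cavalcanti, V. N. Domingos Cavalcanti and J. E. Muñoz Rivera, *From linear to nonlinear: a resolvent criterion for polynomial stability of semigroups generated by monotone operators*, arXiv:2604.03811.
8. M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. **93** (1971), 265–298.
9. C. M. Dafermos and M. Slemrod, *Asymptotic behavior of nonlinear contraction semigroups*, J. Functional Analysis **13** (1973), 97–106.
10. J. García-Falset, *The asymptotic behavior of the solutions of the Cauchy problem generated by φ-accretive operators*, J. Math. Anal. Appl. **310** (2005), 594–608.
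11. N. Hindman and D. Strauss, *Algebra in the Stone–Čech Compactification*, de Gruyter, Berlin, 1998.
12. Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan **27** (1975), 640–665.
13. O. Kovrijkine, *Some results related to the Logvinenko–Sereda theorem*, Proc. Amer. Math. Soc. **129** (2001), 3037–3047.
14. Yu. I. Lyubich and Vũ Quôc Phóng, *Asymptotic stability of linear differential equations in Banach spaces*, Studia Math. **88** (1988), 37–42.
15. I. Miyadera and K. Kobayasi, *On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces*, Nonlinear Anal. **6** (1982), 349–365.
16. O. Nevanlinna and S. Reich, *Strong convergence of contraction semigroups and of iterative methods for accretive operators in Banach spaces*, Israel J. Math. **32** (1979), 44–58.
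17. L. Paunonen and D. Seifert, *Polynomial stability of non-linearly damped contraction semigroups*, arXiv:2509.04275.
18. A. Pazy, *Strong convergence of semigroups of nonlinear contractions in Hilbert space*, J. Analyse Math. **34** (1978), 1–35.
19. A. Pazy, *The Lyapunov method for semigroups of nonlinear contractions in Banach spaces*, J. Analyse Math. **40** (1981), 239–262.
20. P. Pinto and N. Pischke, *On computational properties of Cauchy problems generated by accretive operators*, Doc. Math. **28** (2023); arXiv:2301.06880.
21. H.-K. Xu, *Strong asymptotic behavior of almost-orbits of nonlinear semigroups*, Nonlinear Anal. **46** (2001), 135–151.
22. Z.-B. Xu, Y.-L. Jiang and G. F. Roach, *A further necessary and sufficient condition for strong convergence of nonlinear contraction semigroups and of iterative methods for accretive operators in Banach spaces*, Proc. Edinburgh Math. Soc. **38** (1995), 1–12.
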